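\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\indi}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Err}{Err}

\title{Online Quantile Omniprediction from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor competes with a set of base forecasters under many losses at once. Kim, Gibbs, Mahoney, and Tibshirani recently gave an online omnipredictor for bounded proper quantile losses. With $N$ quantile levels, $B$ base forecasters, and a grid of resolution $1/m$, its error after $T$ rounds is $O(\sqrt{\log(mNB)/T})$. Their proof constructs and verifies a saddle point of a game that couples all the quantile levels. We show that this step can be replaced by a one-line application of the triangle inequality for the pinball function. The result is a self-contained proof, about a page long, of the same theorem for the same algorithm, with a slightly smaller constant. It uses no minimax theorem, no integral representation of the losses, and not even the fact that the losses are proper. A separate short argument recovers the ordering, support, and running time guarantees for the algorithm's forecasts.
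\end{abstract}

\section{Introduction}\label{sec:intro}

A probabilistic forecast is often published as a list of quantiles and then read by users whose costs the forecaster does not know. Each user can be modeled by a proper loss, that is, a loss whose expectation is smallest at the true quantiles. Different proper losses can rank imperfect forecasters differently \cite{ehm}, so one would like a single forecast that competes with the best available forecaster under each of them.

This goal is known as omniprediction \cite{gopalan}. For binary outcomes, online guarantees go back to \cite{chernov} for finitely many mixable losses, and they have since been obtained for much larger classes \cite{garg,okoroafor,gibbs,liu}. Multiclass outcomes are studied in \cite{hu,farina}. Kim, Gibbs, Mahoney, and Tibshirani \cite{kim} treat vectors of quantiles. Their main result, Theorem~3 of that paper, gives error $O(\sqrt{\log(mNB)/T})$ simultaneously for all bounded proper quantile losses of the standard form.

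Their algorithm keeps exponential weights on a finite list of regrets. The substance of its analysis is a claim about a single round: for any weights, some randomized forecast has nonpositive weighted regret at every outcome. In \cite{kim} this is proved by solving the one-round game exactly, through several pages of case analysis. The shortest earlier argument we know comes from the general framework of \cite{lee}, which reverses the order of play by the minimax theorem and then appeals to propriety.

We prove the claim directly. The losses for level $\tau$ have the form $\rho_\tau(g(y)-g(q))$, where $\rho_\tau$ is the pinball function and $g$ is non-decreasing. Given forecasts $f_k$, transformations $g_k$, and weights $w_k$, randomize $q$ between two adjacent grid points so that $\E\sum_k w_kg_k(q)=\sum_k w_kg_k(f_k)$. Then, at every outcome $y$ on the grid,
\[
\sum_k w_k\,\E\rho_\tau\big(g_k(y)-g_k(q)\big)
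=\rho_\tau\Big(\sum_k w_k\big(g_k(y)-g_k(f_k)\big)\Big)
\le \sum_k w_k\,\rho_\tau\big(g_k(y)-g_k(f_k)\big).
\]
The second step is the triangle inequality. The first is its equality case, because the errors $g_k(y)-g_k(q)$ all have the same sign.

The ingredients have precedents. When every $g_k$ is the identity, this is the familiar convexity bound for an average of forecasts \cite{cbl,lichtendahl}, which \cite{kim} uses to analyze its Hedge-QL baseline. The equation defining $q$ is a randomized form of Matkowski's generalized quasi-arithmetic mean \cite{matkowski}, and \cite{neyman} proves a related guarantee for quasi-arithmetic pooling of probability forecasts under a single scoring rule. Randomization between adjacent grid points is standard in calibration \cite{foster} and binary omniprediction \cite{okoroafor,hu}. Closest of all, when the $g_k$ are threshold functions, $q$ is the forecast that \cite[Proposition~5]{kim} gives for $N=1$ and verifies by a separate saddle point calculation. Our contribution is the verification displayed above, together with the observation that applying it level by level proves the theorem for every $N$.

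Section~\ref{sec:prelim} sets up the problem and records the triangle inequality. Section~\ref{sec:theory} states the results and compares the available proofs, and Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{app:proofs} contains the entire proof of the main theorem. Appendix~\ref{app:alg}, which that proof does not use, treats the structure and computation of the forecasts.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem statement}

We work in the setting of \cite{kim}. Fix levels $0<\tau_1<\cdots<\tau_N<1$ and the grid $\cy=\{0,1/m,\dots,1\}$; any other uniform grid reduces to this one by an affine change of scale. In round $t\in[T]$, each base forecaster $b\in[B]$ announces $f_b(t)=(f_b^n(t))_{n=1}^N\in\cy^N$. The learner chooses distributions $\hat\bP(t)=(\hat P_n(t))_{n=1}^N$ on $\cy$, and then the outcome $Y_t\in\cy$ is revealed. All bounds below hold for every realized sequence, so the data may be chosen adaptively.

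Let $\cl_1$ be the class of losses $\ell:[0,1]^N\times[0,1]\to[0,1]$ of the form
\begin{equation}\label{eq:loss}
\ell(q,y)=\sum_{n=1}^N\big(\indi{y<q_n}-\tau_n\big)\big(g_n(q_n)-g_n(y)\big),
\end{equation}
where each $g_n:[0,1]\to\R$ is non-decreasing. This is the class defined in \cite{kim}, except that we do not require $g_n$ to be left-continuous. The omniprediction error is
\[
\Err_T=\sup_{\ell\in\cl_1,\,b\in[B]}\frac1T\sum_{t=1}^T
\Big(\E_{q\sim\hat\bP(t)}\,\ell(q,Y_t)-\ell(f_b(t),Y_t)\Big).
\]
Here $q\sim\hat\bP(t)$ means that $q_n\sim\hat P_n(t)$ for each $n$. The coupling is immaterial, since \eqref{eq:loss} is a sum over $n$.

\subsection{Proper losses and the pinball function}

The motivation for \eqref{eq:loss} is that, under regularity conditions, it describes all proper losses for the given quantile levels \cite{thomson,gneiting,fissler}. Our proofs use only the formula itself.

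Write $\rho_\tau(x)=\max\{\tau x,(\tau-1)x\}$ for the pinball function. Considering the cases $y<q_n$ and $y\ge q_n$ separately shows that \eqref{eq:loss} is the same as
\begin{equation}\label{eq:pinball}
\ell(q,y)=\sum_{n=1}^N\rho_{\tau_n}\big(g_n(y)-g_n(q_n)\big).
\end{equation}
The function $\rho_\tau$ is a maximum of linear functions, and it is linear on each side of zero. Hence, for finitely many $a_k\ge0$ and $x_k\in\R$, it satisfies the triangle inequality
\begin{equation}\label{eq:triangle}
\rho_\tau\Big(\sum_k a_kx_k\Big)\le\sum_k a_k\,\rho_\tau(x_k),
\qquad\text{with equality if the $x_k$ have the same sign.}
\end{equation}
Throughout, ``the same sign'' means all nonnegative or all nonpositive.

\section{Main theoretical results}\label{sec:theory}

The main theorem rests on two lemmas, both of which are applications of \eqref{eq:triangle}.

\subsection{Discretization}

For $i\in[m]$ and $n\in[N]$, define
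\[
\theta_i=\frac im-\frac1{2m},\qquad
e_i(x)=\indi{x>\theta_i},\qquad
\ell_i^n(x,y)=\rho_{\tau_n}\big(e_i(y)-e_i(x)\big)\in[0,1].
\]
The $\ell_i^n$ are the elementary losses of \cite{ehm}, denoted by $\ell_{\tau_n,\theta_i}$ in \cite{kim}. The first lemma, proved in Appendix~\ref{pf:discretize}, says that they generate $\cl_1$ on the grid.

\begin{lemma}\label{lem:discretize}
For every $\ell\in\cl_1$ there are coefficients $h_i^n\ge0$ with $\sum_{i,n}h_i^n\le2$ such that
\[
\ell(q,y)=\sum_{i,n}h_i^n\,\ell_i^n(q_n,y)\qquad\text{for all }q\in\cy^N,\ y\in\cy.
\]
\end{lemma}

This is the finite case of the mixture representation in \cite{ehm}, with the total mass bounded as in \cite[Lemma~1]{kim}. On a grid the representation is a telescoping sum, so no measures are needed.

\subsection{Algorithm}

Algorithm~\ref{alg:omni} is the method of \cite{kim}, which combines the framework of \cite{lee} with the Hedge update \cite{freund}. The inner maximum in \eqref{eq:minimax} is written in \cite{kim} over distributions of the outcome. By linearity, it is the same to maximize over single outcomes.

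\begin{algorithm}[htbp]
\caption{Online quantile omniprediction \cite[Algorithm~1]{kim}}\label{alg:omni}
\begin{algorithmic}[1]
\State Fix a learning rate $\eta$ and set $w_{ib}^n(1)=1/(mNB)$ for $i\in[m]$, $n\in[N]$, $b\in[B]$.
\For{$t=1,\dots,T$}
\State Observe the base forecasts. Among tuples $\bP=(P_n)_{n=1}^N$ of distributions on $\cy$, choose
\begin{equation}\label{eq:minimax}
\hat\bP(t)\in\argmin_{\bP}\ \max_{y\in\cy}\ \sum_{i,n,b}w_{ib}^n(t)
\Big(\E_{q_n\sim P_n}\ell_i^n(q_n,y)-\ell_i^n(f_b^n(t),y)\Big).
\end{equation}
\State Observe $Y_t$ and set $r_{ib}^n(t)=\E_{q_n\sim\hat P_n(t)}\ell_i^n(q_n,Y_t)-\ell_i^n(f_b^n(t),Y_t)$.
\State Set $w_{ib}^n(t+1)\propto w_{ib}^n(t)\exp(\eta\, r_{ib}^n(t))$, normalized to sum to one over $(i,n,b)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma is the key step. It pools several forecasts, each judged by its own loss, into one forecast whose weighted loss is no larger at any outcome. Its proof is in Appendix~\ref{pf:pool}.

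\begin{lemma}[Pooling]\label{lem:pool}
For $k$ in a finite set, let $w_k\ge0$, let $f_k\in\cy$, and let $g_k:\cy\to\R$ be non-decreasing. There is a random $q\in\cy$ such that, for all $y\in\cy$ and $\tau\in(0,1)$,
\[
\sum_k w_k\,\E\rho_\tau\big(g_k(y)-g_k(q)\big)\le\sum_k w_k\,\rho_\tau\big(g_k(y)-g_k(f_k)\big).
\]
\end{lemma}

Pooling at each level gives a candidate $\bP$ whose objective in \eqref{eq:minimax} is at most zero. A minimizer does at least as well, so we never need to identify one. The usual exponential potential then gives the main theorem, as shown in Appendix~\ref{pf:main}.

\begin{theorem}[{cf.\ \cite[Theorem~3]{kim}}]\label{thm:main}
Let $c>0$ and run Algorithm~\ref{alg:omni} with $\eta=c\sqrt{\log(mNB)/T}$, breaking ties in \eqref{eq:minimax} arbitrarily. For every sequence of outcomes and base forecasts on the grid,
\[
\Err_T\le\Big(c+\frac2c\Big)\sqrt{\frac{\log(mNB)}{T}}
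\le 2\Big(c+\frac1c\Big)\sqrt{\frac{\log(mNB)}{T}}.
\]
\end{theorem}

The rightmost expression is the bound of \cite{kim}. The smaller constant comes only from using a standard Hoeffding-type estimate for the potential \cite{cbl}.

The saddle point calculation in \cite{kim} also serves a second purpose: it shows that \eqref{eq:minimax} has an ordered solution that is quick to compute. Theorem~\ref{thm:main} does not depend on this. So that nothing is lost by dropping the calculation, Appendix~\ref{app:alg} gives a short derivation of the same solution.

\begin{theorem}[{cf.\ \cite[Theorem~4 and Proposition~1]{kim}}]\label{thm:structure}
In each round there are grid points
\[
\min_{n,b}f_b^n(t)=y_0\le y_1\le\cdots\le y_N=\max_{n,b}f_b^n(t)
\]
and a solution of \eqref{eq:minimax} in which each $\hat P_n(t)$ is supported on at most two adjacent grid points in $[y_{n-1},y_n]$. In particular, $q_1\le\cdots\le q_N$ under any coupling. This solution can be computed in $O(mNB)$ time.
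\end{theorem}

\subsection{Comparison with existing proofs}

The proof in \cite{kim} cites the integral representation of \cite{ehm} and the regret bound for Hedge. Its main work, in Lemma~2 and Propositions~3 and~4 there, is to compute the value of \eqref{eq:minimax}. It sorts the minimizers of $N-1$ auxiliary problems, builds a strategy for each player from them, and checks by cases that each strategy is a best response to the other. Only the sign of the value enters the error bound, and Lemma~\ref{lem:pool} supplies that sign without any of these steps.

The argument of \cite{lee} also supplies the sign. By the minimax theorem, the adversary may be assumed to announce a distribution for the outcome first. The learner answers with its quantiles, and the propriety of the elementary losses makes every expected regret nonpositive. This is brief, but it leaves the existence of the forecast to the minimax theorem, and finding the forecast still means solving a game. Lemma~\ref{lem:pool} obtains the forecast by one linear interpolation and checks it in one line. It needs neither a duality theorem nor a proof of propriety, and it never introduces a distribution for the outcome.

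\section{Limitations and future work}\label{sec:discussion}

We have simplified the proof of a known theorem, and its rate and grid assumption are unchanged. For binary outcomes, sublinear regret for all bounded proper losses is impossible when the base forecasts are unrestricted \cite{liu}; we do not study the corresponding question for quantiles. The pooled forecasts of Lemma~\ref{lem:pool} can be played in place of \eqref{eq:minimax} with the same error bound, but they need not be ordered across levels. The solution in Theorem~\ref{thm:structure} therefore remains the one to use when crossings matter. Finally, our argument relies on the pinball function being linear on each half-line. It would be interesting to find equally direct pooling inequalities for other targets, such as expectiles.

\newpage
\appendix

\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:discretize}}\label{pf:discretize}

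\begin{proof}
Put $h_i^n=g_n(i/m)-g_n((i-1)/m)\ge0$. For $q_n,y\in\cy$, telescoping gives
\[
g_n(y)-g_n(q_n)=\sum_i h_i^n\big(e_i(y)-e_i(q_n)\big).
\]
The terms have the same sign, so \eqref{eq:pinball} and the equality case of \eqref{eq:triangle} give the representation. Since $\rho_\tau(x)+\rho_\tau(-x)=|x|$,
\[
\sum_{i,n}h_i^n=\sum_n\big(g_n(1)-g_n(0)\big)=\ell\big((0,\dots,0),1\big)+\ell\big((1,\dots,1),0\big)\le2. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pool}}\label{pf:pool}

\begin{proof}
Let $G=\sum_k w_kg_k$ and $z=\sum_k w_kg_k(f_k)$. Since $G(0)\le z\le G(1)$, the number $z$ lies between the values of $G$ at two adjacent grid points. Randomize $q$ between these points so that $\E G(q)=z$.

No $y\in\cy$ lies strictly between the two points. So for fixed $y$, the differences $g_k(y)-g_k(q)$ have the same sign for all $k$ and both values of $q$. Applying \eqref{eq:triangle} twice, first with equality,
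\[
\sum_k w_k\,\E\rho_\tau\big(g_k(y)-g_k(q)\big)
=\rho_\tau\big(G(y)-z\big)
\le\sum_k w_k\,\rho_\tau\big(g_k(y)-g_k(f_k)\big). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Fix $t$. For each $n$, apply Lemma~\ref{lem:pool} with $k=(i,b)$, $w_k=w_{ib}^n(t)$, $f_k=f_b^n(t)$, $g_k=e_i$, and $\tau=\tau_n$, and let $P_n$ be the law of the resulting $q$. Summing over $n$ shows that this $\bP$ has objective at most zero in \eqref{eq:minimax}. So does the minimizer $\hat\bP(t)$, and taking $y=Y_t$ gives
\begin{equation}\label{eq:onestep}
\sum_{i,n,b}w_{ib}^n(t)\,r_{ib}^n(t)\le0.
\end{equation}

Let $K=mNB$ and $R_{ib}^n(t)=\sum_{s\le t}r_{ib}^n(s)$, and put $\Phi_t=\sum_{i,n,b}\exp(\eta R_{ib}^n(t))$. Then $\Phi_0=K$ and $w_{ib}^n(t)=\exp(\eta R_{ib}^n(t-1))/\Phi_{t-1}$. Each $r_{ib}^n(t)$ lies in $[-1,1]$, where convexity gives $e^{\eta r}\le\cosh\eta+r\sinh\eta$. Hence, by \eqref{eq:onestep},
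\[
\frac{\Phi_t}{\Phi_{t-1}}=\sum_{i,n,b}w_{ib}^n(t)\,e^{\eta r_{ib}^n(t)}\le\cosh\eta\le e^{\eta^2/2}.
\]
Every term of $\Phi_T$ is therefore at most $Ke^{T\eta^2/2}$. Taking logarithms and dividing by $\eta=c\sqrt{(\log K)/T}$,
\begin{equation}\label{eq:regret}
R_{ib}^n(T)\le\Big(\frac c2+\frac1c\Big)\sqrt{T\log K}\qquad\text{for all }i,n,b.
\end{equation}
(If $K=1$, so that $\eta=0$, then \eqref{eq:regret} follows directly from \eqref{eq:onestep}.) By Lemma~\ref{lem:discretize}, the cumulative regret to forecaster $b$ under any $\ell\in\cl_1$ equals $\sum_{i,n}h_i^nR_{ib}^n(T)$, which is at most twice the right side of \eqref{eq:regret}. Dividing by $T$ completes the proof.
\end{proof}

\section{Additional algorithmic details}\label{app:alg}

This appendix proves Theorem~\ref{thm:structure}. The solution is the one found in \cite{kim}, and the numbers $M_n$ below are shifted versions of their $V_n^*$. The shift makes the ordering automatic, and optimality can then be checked without constructing a strategy for the adversary.

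\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Fix a round and drop $t$ from the notation. Write $x_+=\max\{x,0\}$, and for $y\in\cy$ set
\[
G_n(y)=\sum_{i,b}w_{ib}^n\,e_i(y),\qquad
A(y)=\sum_{i,n,b}w_{ib}^n\big(e_i(f_b^n)-e_i(y)\big)_+ .
\]
The weights are positive, so each $G_n$ is strictly increasing on $\cy$.

\medskip\noindent\textbf{The objective.}
For a tuple $\bP$ and $q_n\sim P_n$, let
\[
z_n=\E G_n(q_n),\qquad
D=\max_{y\in\cy}\Big\{\sum_n\E\big(G_n(q_n)-G_n(y)\big)_+-A(y)\Big\}.
\]
Taking $y=1$ shows that $D\ge0$. The equality case of \eqref{eq:triangle} gives $\sum_{i,b}w_{ib}^n\ell_i^n(q_n,y)=\rho_{\tau_n}(G_n(y)-G_n(q_n))$. Expand this and the base forecasters' losses using $\rho_\tau(x)=\tau x+(-x)_+$. The terms $\tau_nG_n(y)$ cancel, so the maximum in \eqref{eq:minimax} equals $D-\sum_n\tau_nz_n$ plus a constant that does not depend on $\bP$.

\medskip\noindent\textbf{Construction.}
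For $n=0,\dots,N$, let
\[
M_n=\min_{y\in\cy}\Big\{A(y)+\sum_{s>n}G_s(y)\Big\},
\]
and let $y_n$ attain the minimum. For $n=0$ the expression in braces is $\sum_{i,s,b}w_{ib}^s\max\{e_i(f_b^s),e_i(y)\}$, so we may take $y_0=\min_{s,b}f_b^s$. For $n=N$ we may take $y_N=\max_{s,b}f_b^s$, and $M_N=0$. Evaluating the $n$th expression at $y_{n-1}$ and the $(n-1)$st at $y_n$ gives
\[
G_n(y_{n-1})\le M_{n-1}-M_n\le G_n(y_n),\qquad n\in[N].
\]
Thus $y_{n-1}\le y_n$, and there is a distribution $P_n^*$ on at most two adjacent grid points in $[y_{n-1},y_n]$ for which $z_n=M_{n-1}-M_n$.

\medskip\noindent\textbf{Optimality.}
For any $\bP$, taking $y=y_n$ in the definition of $D$ gives $\sum_{s>n}(z_s-G_s(y_n))\le A(y_n)+D$, that is, $\sum_{s>n}z_s\le M_n+D$. Put $\tau_0=0$, multiply by $\tau_{n+1}-\tau_n$, and sum over $n=0,\dots,N-1$. Since $\tau_ND\le D$, we obtain
\begin{equation}\label{eq:lower}
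D-\sum_{n=1}^N\tau_nz_n\ge-\sum_{n=0}^{N-1}(\tau_{n+1}-\tau_n)M_n.
\end{equation}
For $\bP^*=(P_n^*)_{n=1}^N$ we have $\sum_{s>n}z_s=M_n$, so equality holds in \eqref{eq:lower} provided $D=0$. To check this, fix $y\in\cy$. The supports of the $P_s^*$ are ordered, and none has points strictly on both sides of $y$. Hence there is an $n\in\{0,\dots,N\}$ such that, almost surely, $q_s\le y$ for $s\le n$ and $q_s\ge y$ for $s>n$. Then
\[
\sum_s\E\big(G_s(q_s)-G_s(y)\big)_+=M_n-\sum_{s>n}G_s(y)\le A(y),
\]
by the definition of $M_n$. So $D=0$, and $\bP^*$ solves \eqref{eq:minimax}.

\medskip\noindent\textbf{Running time.}
We have $G_n(j/m)=\sum_{i\le j}\sum_bw_{ib}^n$ and $A(j/m)=\sum_{i>j}\sum_{n,b}w_{ib}^ne_i(f_b^n)$, so cumulative sums tabulate $A$ and all the $G_n$ in $O(mNB)$ time. Cumulative sums over the levels, followed by scans of the grid, then give all the $M_n$, $y_n$, and $P_n^*$ in $O(mN)$ time.
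\end{proof}

Since each $P_n^*$ has at most two atoms, the weight update also takes $O(mNB)$ time, and so does a full round of Algorithm~\ref{alg:omni}.

\end{document}
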